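# How Many Initializations Can a Tangent Kernel Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural tangent kernel (NTK) can be used to choose which of $M$ random initializations to train. For two-hidden-layer ReLU networks of width $w$, this procedure has been justified when $M$ and the number of updates $H$ stay fixed. We determine how far both can grow.

The expected worst squared output error of the frozen empirical NTK over the candidates has exact order $\log^2(eM)/w$. The expected worst loss error has exact order $\log^{3/2}(eM)/\sqrt w$. At stable learning rates these orders hold for $H\le\log_5w-O(1)$, and on an explicit data set both errors diverge a bounded number of updates later.

Selection remains reliable after uniform prediction has failed. The expected loss of the selected network matches its infinite-width value to relative error $O(w^{-1/2})$ for all $M\le e^{cw}$. For the empirical NTK this exponential range cannot be extended in general. For the cheaper limiting NTK and almost every label vector, the estimate holds for every $M$. We deduce an exact large-pool criterion for when predicting future loss repays its cost.

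## 1 Introduction

Drawing more initializations improves the best available candidate. It also gives a predictor more chances to be wrong, and the candidate with the best score may be one whose score is misleading. We ask how many candidates, and how many updates, a network of given width can support before this happens.

Our starting point is Theorem 1 of Anonymous (2026). It shows that freezing each candidate's empirical NTK predicts actual ReLU training in expectation, and it identifies the limiting loss of the selected candidate. The squared output error obtained there is $O(w^{-1/3}\log^2w)$, with $M$ and $H$ fixed.

A growing pool raises two difficulties. The largest prediction error comes from an initialization of probability about $1/M$, so estimates for a typical network do not describe it. Also, with $n$ observations the selected loss has order $M^{-2/n}$, so an additive error bound soon exceeds the quantity being estimated. We handle the first difficulty with matching tail bounds, and the second by controlling training conditionally on the initial output.

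Our contributions are:

1. We find the exact order of the prediction error jointly in $M$ and $w$. Outputs are predicted uniformly if and only if $\log M=o(w^{1/2})$. Losses are predicted uniformly if and only if $\log M=o(w^{1/3})$.
2. We show that the longest horizon valid in expectation for all data sets is $\log_5w+O(1)$.
3. We approximate the selected loss in relative error for exponentially many candidates. Beyond that range the empirical NTK can fail, while the limiting NTK remains valid for almost all labels.
4. We compute the large-pool gain over initial-loss selection for arbitrary labels and distinct inputs.

Section 2 sets up the problem, and Sections 3 and 4 state the results. Section 5 discusses earlier work and Section 6 lists open questions. All proofs are in the supplement.

## 2 Problem, scores, and limiting objects

We use the model of Anonymous (2026). Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, labels $Y\in\mathbb R^n$, and $\tau,\eta>0$. Put $v_i=(x_i,1)$, $\alpha=\eta/n$ and $\sigma(z)=\max(z,0)$.

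The arrays $W\in\mathbb R^{w\times(d+1)}$, $V\in\mathbb R^{2w\times w}$ and $b,a\in\mathbb R^{2w}$ have independent centered Gaussian entries. Their variances are $2/(d+1)$, $1$, $\tau^2$ and $1$, respectively. The outputs are
$$F_i=(2w)^{-1/2}a^\top\sigma\big(w^{-1/2}V\sigma(Wv_i)+b\big).$$
All four arrays are trained by gradient descent on $\|Y-F\|^2/(2n)$, with step $\eta$ and the convention $\sigma'(0)=0$. The empirical NTK $K_0$ is the Gram matrix of the gradients of the $F_i$ at initialization.

For $Z\sim N(0,\mathsf C)$, let $\mathcal R(\mathsf C)_{ij}=\mathbb E\,\sigma(Z_i)\sigma(Z_j)$ and $\mathcal P(\mathsf C)_{ij}=\mathbb P(Z_i>0,Z_j>0)$. With $s_{ij}=v_i^\top v_j$, set
$$\mathsf C_1=\tfrac{2}{d+1}s,\quad T=\mathcal R(\mathsf C_1),\quad \mathsf C_2=T+\tau^2\mathbf 1\mathbf 1^\top,\quad D_l=\mathcal P(\mathsf C_l),\quad \Sigma=\mathcal R(\mathsf C_2),$$
$$\overline K=\Sigma+D_2+T\odot D_2+s\odot D_1\odot D_2,\qquad A=I-\alpha\overline K,$$
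where $\odot$ is the entrywise product.

Draw $M$ independent candidates, and let $r_{t,m}$ be the residual $Y-F$ of candidate $m$ after $t$ updates. Its frozen-kernel prediction is $r^{\rm fr}_{t,m}=(I-\alpha K_{0,m})^tr_{0,m}$, so $\|r_{t,m}-r^{\rm fr}_{t,m}\|$ is the output error. Let $G_1,\dots,G_M$ be independent $N(0,\Sigma)$ vectors. The actual loss, empirical score, limiting-kernel score and infinite-width loss are
$$L_{t,m}=\frac{\|r_{t,m}\|^2}{2n},\quad S_{t,m}=\frac{\|r^{\rm fr}_{t,m}\|^2}{2n},\quad \widetilde S_{t,m}=\frac{\|A^tr_{0,m}\|^2}{2n},\quad Q_{t,m}=\frac{\|A^t(Y-G_m)\|^2}{2n}.$$
Write $\widehat m_j$, $\widetilde m_j$ and $m_j^*$ for the smallest indices minimizing $S_{j,m}$, $\widetilde S_{j,m}$ and $Q_{j,m}$. The choice $j=0$ is selection by initial loss.

Positive constants $c,C,w_0$ may depend on the data, $\tau$, $\eta$ and any update count declared fixed. They never depend on $w$ or $M$.

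## 3 From a fixed pool to growing pools and horizons

We consider two regimes.

- **(F)** The horizon $H$ is fixed and $\eta$ is arbitrary.
- **(S)** The learning rate is stable, meaning $\alpha\lambda_{\max}(\overline K)<2$, and $H$ may grow subject to $5^H\le cw$. Constants do not depend on $H$.

Maxima below run over $m\le M$ and $t\le H$, and $\ell_M=\log(eM)$.

**Theorem 1 (Exact range of uniform prediction).** *There are $c,C,w_0$ such that (a) and (b) hold in either regime whenever $w\ge w_0$ and $1\le M\le e^{cw}$.*

*(a) For every data set, the $G_m$ can be coupled to the candidates so that*
$$\mathbb E\max\|r_{t,m}-r^{\rm fr}_{t,m}\|^2\le\frac{C\ell_M^2}{w},\qquad \mathbb E\max\big(|L_{t,m}-S_{t,m}|+|S_{t,m}-Q_{t,m}|\big)\le\frac{C\ell_M^{3/2}}{\sqrt w}.$$

*(b) If the inputs are distinct and $H\ge1$, then*
$$\mathbb E\max\|r_{t,m}-r^{\rm fr}_{t,m}\|^2\ge\frac{c\,\ell_M^2}{w}.$$
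*If also $A_{ii}\ne0$ for some $i$, then $\mathbb E\max|L_{t,m}-S_{t,m}|\ge c\,\ell_M^{3/2}/\sqrt w$.*

*(c) Take the eight inputs $(\pm3,\pm1),(\pm1,\pm3)$, labels $Y=0$, and any $\eta,\tau>0$. For $w\ge w_0$ and every $t$ with $5^t\ge Cw$,*
$$\mathbb E\|r_{t,1}-r^{\rm fr}_{t,1}\|^2\ge e^{5^t},\qquad \mathbb E|L_{t,1}-S_{t,1}|\ge e^{5^t}.$$

The two errors in (b) are nondecreasing in $M$. Under its hypotheses they therefore vanish exactly when $\log M=o(w^{1/2})$ and $\log M=o(w^{1/3})$, respectively. The condition on $A_{ii}$ excludes at most one learning rate.

**Proof roadmap.** Given the hidden weights, the backward signals and the initial velocities of the preactivations are linear in the Gaussian head $a$. One concentration inequality then bounds their mass on every set of nearly inactive units. This gives output error $O(R^2/\sqrt w)$ outside an event of probability $O(e^{-R^2})$.

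For the lower bound we condition on an initial residual of size $R$. A unit that is active on an input can be switched off by that input's gradient, whereas an inactive unit receives no such gradient. This asymmetry produces an error of order $R^2/\sqrt w$ in a single update. For (c) we find a subnetwork of eight units whose weights diverge doubly exponentially without the units dying.

**Remark.** Part (c) concerns expectations. At a stable learning rate, Lemma 3 controls all times outside an event of probability $O(e^{-cw})$. That event dominates the expectation after $\log_5w+O(1)$ updates.

## 4 When selection from a large pool is reliable and worthwhile

The winner of a large pool usually has a small initial residual, and such a candidate is predicted especially well. Selection can therefore succeed far beyond the thresholds of Theorem 1.

Let $\mathcal L_{j,k}(M)=\mathbb EQ_{k,m_j^*}$ be the infinite-width loss when we select at horizon $j$ and train for $k$ updates. In particular, $\mathcal L_{k,k}(M)=\mathbb E\min_mQ_{k,m}$.

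**Theorem 2 (Selected loss in relative error).** *Suppose the inputs are distinct and $A$ is invertible. Fix $0\le j\le k$.*

*(a) For every $Y$, all $w\ge w_0$, all $1\le M\le e^{cw}$, and either selector $\mathsf m\in\{\widehat m_j,\widetilde m_j\}$,*
$$\left|\frac{\mathbb EL_{k,\mathsf m}}{\mathcal L_{j,k}(M)}-1\right|\le\frac C{\sqrt w}.\tag{1}$$

*(b) For Lebesgue-almost every $Y$, there are $C,w_0$ such that (1) holds for $\mathsf m=\widetilde m_j$, all $w\ge w_0$, and all $M\ge1$.*

*(c) If $n=1$, $Y\ne0$ and $k\ge1$, then for all $w\ge w_0$ and $M\ge1$,*
$$\frac{\mathbb EL_{k,\widehat m_k}}{\mathcal L_{k,k}(M)}\ge e^{-Cw}M^{2-1/k}.$$

Part (c) shows that the empirical score can fail once $\log M$ exceeds a constant multiple of $w$. Such a pool contains kernels with an eigenvalue extremely close to $1/\alpha$. Their frozen dynamics predict almost zero loss, which actual training does not deliver. The limiting score ignores the candidate's kernel and cannot be misled in this way.

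Part (b) applies almost surely when the labels contain Gaussian noise. Some exceptional labels are unavoidable: if $Y=0$, a network with no active upper unit has loss exactly zero.

The candidate count and the horizon can also grow together.

**Corollary 1.** *In regime (S), with distinct inputs and invertible $A$, for all $w\ge w_0$, $k\le H$ and $M\le e^{cw}$,*
$$\big|\mathbb EL_{k,\widehat m_k}-\mathbb E\min_mQ_{k,m}\big|\le C(\log w)^{3/2}/\sqrt w.$$

Because (1) is a relative estimate, it lets us compare methods whose losses both tend to zero. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density and $\omega_n$ the volume of the unit ball.

**Proposition 1 (Exact large-pool comparison).** *Under the hypotheses of Theorem 2, as $M\to\infty$,*
$$\mathcal L_{j,k}(M)\sim\frac{\Gamma(1+2/n)}{2n}\,\frac{\operatorname{tr}A^{2(k-j)}}{n}\left(\frac{|\det A|^j}{M\omega_n\varphi_\Sigma(Y)}\right)^{2/n}.\tag{2}$$
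*Suppose a budget gives initial-loss selection $M_0$ candidates and $k_0$ updates, and gives future-loss selection $M_1$ candidates and $k$ updates, with $k_0,k$ fixed. Let $w,M_0,M_1\to\infty$ with $M_0,M_1\le e^{cw}$ and $M_0/M_1\to\varkappa\in(0,\infty)$. For either NTK score, the expected actual loss of initial-loss selection divided by that of future-loss selection tends to*
$$\frac{\operatorname{tr}(A^{2k_0})/n}{\det(A^{2k})^{1/n}}\;\varkappa^{-2/n}.\tag{3}$$

Prediction gives a strict limiting advantage exactly when (3) exceeds one. For $k_0=k$, the first factor is the ratio of the arithmetic and geometric means of the eigenvalues of $A^{2k}$. Prediction may then cost more per candidate, up to that ratio raised to the power $n/2$.

## 5 Related work

**Initialization selection.** The model, both scores and the budget question come from Anonymous (2026). So do the integration along update segments and the fifth-power growth bound used in Section B. That paper treats fixed $M$ and $H$, and its explicit budget comparison with initial-loss selection is a sufficient condition for zero labels and two decay rates. Cheridito et al. (2021) show that ReLU training can fail when restarts are too few relative to network size. Our results concern the opposite end, where the pool is large.

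**Finite-width approximation of training.** Jacot et al. (2018) introduced the NTK limit. For smooth activations, Lee et al. (2019) prove an $O(w^{-1/2})$ linearization error at fixed confidence, and Huang and Yau (2020) obtain finer control of the kernel. For shallow ReLU networks, Du et al. (2019) bound kernel motion by counting small preactivations. Allen-Zhu et al. (2019) treat deep ReLU networks using sparse gate changes and norm bounds for sparse submatrices. We use both ideas. Zhou et al. (2026) obtain a squared linearization error of order $w^{-1/3}$ for deep ReLU networks, uniformly over inputs. These results concern a single initialization.

**Failure in expectation.** Mosig García (2026) proves an $L^p$ rate $\sqrt{\log w/w}$ for finitely many updates in general architectures, under smoothness assumptions that exclude ReLU. That paper also shows that the error can reach order one after $\log_2w+O(1)$ steps, which is the closest precedent for Theorem 1(c). The mechanism, doubly exponential growth on a rare event, appears in the study of Euler's method by Hutzenthaler et al. (2011). We add a divergent ReLU orbit and a positive result that matches it up to a bounded number of updates.

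**Best-of-$M$ selection.** The calculation behind (2) is the one for random quantizers (Zador, 1982), and the ratio of means is familiar as transform coding gain (Gersho and Gray, 1992). Theorem 2 transfers these formulas to trained finite networks. Theorem 2(c) is an instance of proxy over-optimization, which Gao et al. (2023) study empirically for reward models.

## 6 Conclusion and future work

Uniform loss prediction, uniform output prediction and empirical-NTK selection have different capacities. They break down when $\log M$ has order $w^{1/3}$, $w^{1/2}$ and $w$, respectively. Limiting-NTK selection has no such ceiling for almost all labels.

The first two thresholds are proved for general distinct inputs. The third threshold and the horizon $\log_5w$ are shown to be optimal by examples, and we do not claim that every data set attains them. It remains open to classify the data sets that do, to let $n$ or the depth grow, and to treat test loss.

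---

# Supplement

## A Organization and standard tools

Section B rescales the model. Section C proves Theorem 1(a), Section D proves Theorem 1(b) and (c), and Section E proves the selection results. Width is assumed large throughout.

We use the following facts. For (T1) and (T2), see Boucheron et al. (2013) and Vershynin (2018). For (T3), see Rudin (1987, Theorem 7.4).

- **(T1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$. A standard Gaussian $m\times m'$ matrix has expected operator norm at most $\sqrt m+\sqrt{m'}$.
- **(T2)** An average of $w$ or $2w$ independent variables with bounded subexponential norms deviates from its mean by more than $\epsilon\le1$ with probability at most $2e^{-cw\epsilon^2}$. By diagonalization, the same bound holds for $x^\top\mathsf Qx$ when $x\sim N(0,I/w)$ has dimension $w$ or $2w$ and $\|\mathsf Q\|_{\rm op}\le C$.
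- **(T3)** For a finite measure $\nu$ on $\mathbb R^n$, the set $\{y:\sup_{t>0}t^{-n}\nu(B(y,t))>\lambda\}$ has Lebesgue measure at most $C_n\nu(\mathbb R^n)/\lambda$.

## B Rescaled model and notation

From now on, $\theta=(W,V,b,a)$ denotes the arrays **divided by $\sqrt w$**. We call $(W,V,b)$ the hidden arrays, and omit the candidate index where possible. Define
$$z_{1i}=Wv_i,\quad z_{2i}=Vh_{1i}+b,\quad h_{li}=\sigma(z_{li}),\quad g_i=a^\top h_{2i},\quad \mathsf D_{li}=\operatorname{diag}\mathbf 1\{z_{li}>0\}.$$
The backward signals are $p_{2i}=a$ and $p_{1i}=V^\top\mathsf D_{2i}a$. Let $J$ be the matrix with rows
$$\nabla g_i=(\mathsf D_{1i}p_{1i}v_i^\top,\ \mathsf D_{2i}ah_{1i}^\top,\ \mathsf D_{2i}a,\ h_{2i}).$$
Then
$$F=\sqrt{w/2}\,g,\qquad K_0=\tfrac12J_0J_0^\top,\qquad\theta_{t+1}=\theta_t+\alpha(2w)^{-1/2}J_t^\top r_t.$$
Given the hidden arrays, the initial output $F_0$ is $N(0,\Sigma_w)$, where $\Sigma_{w,ij}=\frac12h_{2i}^\top h_{2j}$.

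**Residual recursion.** Along a line segment, every preactivation is continuous and piecewise polynomial. On each piece it has finitely many zeros or vanishes identically, so the chain rule holds almost everywhere. If $\bar J_t$ is the average of $J$ over $[\theta_t,\theta_{t+1}]$, it follows that
$$r_{t+1}=(I-\tfrac\alpha2\bar J_tJ_t^\top)r_t.\tag{4}$$

**A global bound.** Put $N=1+\|W\|_F+\|V\|_{\rm op}+\|b\|+\|a\|$. Then $\|g\|\le CN^3$ and $\|J\|\le CN^2$. For $w\ge\|Y\|^2$ this gives $N_{t+1}\le CN_t^5$, hence $N_t\le(CN_0)^{5^t}$. With (4) and $\|K_0\|\le CN_0^4$, we obtain
$$\|r_t\|+\|r_t^{\rm fr}\|\le(CN_0)^{5^{t+1}}\|r_0\|,\qquad\|r_0\|\le C\sqrt w\,N_0^3,\tag{5}$$
where $C$ does not depend on $t$ or $Y$. By (T1), $\mathbb P(N_0>C+x)\le e^{-cwx^2}$. In particular, $\mathbb EN_0^q\le C^q$ for $1\le q\le w$.

**Nondegeneracy.** For distinct inputs, the functions $x\mapsto\sigma(x^\top v_i)$ have kinks on distinct hyperplanes and are linearly independent. Thus $T\succ0$ and $\mathsf C_2\succ0$. Since $N(0,\mathsf C_2)$ has full support, $\Sigma\succ0$. The Schur product theorem gives $\overline K\succeq\Sigma$.

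For repeated inputs, let $\mathcal V$ be the space of vectors whose coordinates agree at equal inputs. All outputs and $G$ lie in $\mathcal V$, and $J^\top$ and $\overline K$ vanish on $\mathcal V^\perp$. The component of $Y$ in $\mathcal V^\perp$ therefore affects none of the differences in Theorem 1(a). We discard it and work on $\mathcal V$, where $\Sigma$ and $\overline K$ are positive definite.

## C Approximation of training for many candidates

### C.1 Regular initializations

Let $q_{l,ij}$ be the derivative of $z_{li}$ in the direction $\nabla g_j$, with the gates held fixed. Explicitly,
$$q_{1,ij}=s_{ij}\mathsf D_{1j}V^\top\mathsf D_{2j}a,\qquad q_{2,ij}=\Theta_{ij}\mathsf D_{2j}a,$$
$$\Theta_{ij}=(1+h_{1i}^\top h_{1j})I+s_{ij}V\mathsf D_{1i}\mathsf D_{1j}V^\top.$$
Put $\mathcal X_{li}=\{w^{-1/2}\mathbf 1,\ p_{li},\ q_{l,i1},\dots,q_{l,in}\}$. Write $X_U$ for the restriction of a vector to a set $U$ of units.

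For a sufficiently large constant $C_0$, call an initialization **$\epsilon$-regular** if:

- **(R1)** $N_0\le C_0$.
- **(R2)** $\|X_U\|\le C_0\sqrt\epsilon+\|(z_{li})_U\|/\epsilon$ for all $l,i,U$ and all $X\in\mathcal X_{li}$.
- **(R3)** $\|K_0-\overline K\|+\|\Sigma_w-\Sigma\|\le C_0\epsilon$.
- **(R4)** Every submatrix of $V$ with at most $\epsilon^{2/3}w$ rows and at most $\epsilon^{2/3}w$ columns has operator norm at most $C_0\epsilon^{1/4}$.

We always take $w^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant that does not depend on $Y$. Let $E_\epsilon$ be the event that $(W,V,b,a')$ is $\epsilon$-regular for every $a'$ with $\|a'-a\|\le\epsilon$.

**Lemma 1.** $\mathbb P(E_\epsilon^c)\le Ce^{-cw\epsilon^2}$.

*Proof.* When $N_0$ is bounded, changing $a$ by at most $\epsilon$ changes $K_0$ and each $X$ by $O(\epsilon)$. It therefore suffices to treat $a'=a$ and then enlarge $C_0$. Condition (R1) was proved in Section B.

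For (R2), write $z=z_{li}$ and $\Phi=\|(|X|-|z|/\epsilon)_+\|$, with operations taken coordinatewise. Then $\|X_U\|\le\Phi+\|z_U\|/\epsilon$ for every $U$, so we need only bound $\Phi$.

Condition on hidden arrays of bounded norm. Each $X$ other than the constant vector is the image of $a$ under a bounded linear map. Its coordinates are centered Gaussian with variance at most $C/w$. For a standard normal $Z$ and $x\ge0$, we have $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$. Hence
$$\mathbb E[\Phi^2\mid W,V,b]\le C\mathcal N/w,\qquad\mathcal N=\sum_u e^{-cwz_u^2/\epsilon^2}.$$
This bound also holds for the constant vector.

The variables $\sqrt w z_u$ are independent Gaussians with variance bounded below, conditionally on $W$ when $l=2$. Each summand of $\mathcal N$ thus lies in $[0,1]$ and has mean at most $C\epsilon$. Therefore $\mathbb Ee^{\mathcal N}\le e^{Cw\epsilon}$, and $\mathcal N\le Cw\epsilon$ except with probability $e^{-w\epsilon}$. As a function of $\sqrt w\,a$, $\Phi$ is $C/\sqrt w$-Lipschitz. By (T1), $\Phi\le C\sqrt\epsilon$ except with a further probability $e^{-w\epsilon}$.

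For (R3), use
$$K_{0,ij}=\Sigma_{w,ij}+\tfrac12a^\top\mathsf D_{2i}\Theta_{ij}\mathsf D_{2j}a,$$
and put $\mathsf B=\mathsf D_{1i}\mathsf D_{1j}$. By (T2), each of the following holds up to error $O(\epsilon)$, outside an event of probability $Ce^{-cw\epsilon^2}$.

1. The quantities $T_{w,ij}:=h_{1i}^\top h_{1j}$ and $\operatorname{tr}\mathsf B/w$ equal $T_{ij}$ and $D_{1,ij}$.
2. The quadratic form in $a$ equals $(2w)^{-1}\sum_u(\mathsf D_{2i}\mathsf D_{2j})_{uu}(1+T_{w,ij}+s_{ij}V_u^\top\mathsf BV_u)$, where $V_u$ is row $u$ of $V$.
3. This average and $\Sigma_{w,ij}$ equal their conditional means given $W$.

Given $W$, the variable $V_u^\top\mathsf BV_u$ has mean $\operatorname{tr}\mathsf B/w$ and variance at most $2/w$. Replacing it by its mean changes the conditional expectation by $O(w^{-1/2})$. The remaining expectations are entries of $\mathcal P$ and $\mathcal R$ at $T_w+\tau^2\mathbf 1\mathbf 1^\top$. For distinct inputs these entries are smooth near $\mathsf C_2$. For equal inputs they are $1/2$ and half the variance. This proves (R3).

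For (R4), there are at most $\exp(Cw\epsilon^{2/3}\log(e/\epsilon))\le e^{Cw\sqrt\epsilon}$ such submatrices. By (T1), each violates the bound with probability at most $e^{-(C_0-2)^2w\sqrt\epsilon/2}$. A union bound finishes the proof. ∎

### C.2 Gate changes near the tangent space

Define, coordinatewise,
$$\psi(z,\delta)=\sigma(z+\delta)-\sigma(z)-\mathbf 1\{z>0\}\delta.$$
This function is 1-Lipschitz in $\delta$ and vanishes unless the gate changes.

Suppose $\theta_0$ is $\epsilon$-regular and
$$\delta=\sum_j\gamma_jq_{l,ij}+O(\epsilon^{3/2}),\qquad\|\gamma\|_1\le\epsilon/2,\tag{6}$$
with the error measured in Euclidean norm. Let $U$ be the set of units where $z_{li}$ and $z_{li}+\delta$ have different gates. On $U$ we have $|z_{li}|\le|\delta|$, and
$$\|\delta_U\|\le\tfrac\epsilon2\max_{X\in\mathcal X_{li}}\|X_U\|+C\epsilon^{3/2}.$$
Substituting into (R2) and absorbing the maximum gives
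$$\max_{X\in\mathcal X_{li}}\|X_U\|\le C\sqrt\epsilon,\qquad|U|\le C\epsilon w,\qquad\|\psi(z_{li},\delta)\|\le C\epsilon^{3/2}.\tag{7}$$

Consider the convex set
$$\mathcal T=\{\theta_0+J_0^\top\gamma+\Delta':\ \|\gamma\|_1\le\epsilon/2,\ \|\Delta'\|\le\epsilon^{3/2}\}.$$

**Lemma 2.** *If $\theta_0$ is $\epsilon$-regular, then for all $\theta,\theta'\in\mathcal T$,*
$$\|J(\theta)-J_0\|\le C\sqrt\epsilon,\qquad\|J(\theta)J(\theta')^\top-J_0J_0^\top\|\le C\epsilon.$$

*Proof.* Fix an input $i$ and suppress its index. Unmarked quantities are evaluated at $\theta_0$, and a superscript $+$ denotes evaluation at $\theta=\theta_0+\Delta$. The quantities $\Delta$, $\delta_l=z_l^+-z_l$ and $h_l^+-h_l$ all have norm $O(\epsilon)$.

Since $z_1$ is linear in the parameters, $\delta_1$ has the form (6). For the second layer,
$$\delta_2=(\Delta_Vh_1+\Delta_b+V\mathsf D_1\delta_1)+V\psi(z_1,\delta_1)+\Delta_V(h_1^+-h_1).\tag{8}$$
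The first bracket is the derivative of $z_2$ in the direction $\Delta$. By (7), the other two terms are $O(\epsilon^{3/2})$. So $\delta_2$ also has the form (6), and (7) holds in both layers.

Let $\mathsf E_l=\mathsf D_l^+-\mathsf D_l$. By (7), $\mathsf E_lp_l$ and $\mathsf E_lq_{l,ij}$ are $O(\sqrt\epsilon)$. It follows in turn that $\mathsf D_2a$, $p_1$ and $\mathsf D_1p_1$ change by $O(\sqrt\epsilon)$. This proves the first bound.

For $\xi=\nabla g_j(\theta_0)$,
$$\langle\nabla g_i(\theta),\xi\rangle=\xi_a^\top h_2^++a^{+\top}\mathsf D_2^+(\xi_Vh_1^++\xi_b+V^+\mathsf D_1^+q_{1,ij}).$$
Replacing everything except the gates by its initial value costs $O(\epsilon)$. Thus
$$\langle\nabla g_i(\theta)-\nabla g_i(\theta_0),\xi\rangle=p_2^\top\mathsf E_2q_{2,ij}+p_1^\top\mathsf E_1q_{1,ij}+(\mathsf E_2p_2)^\top V\mathsf E_1q_{1,ij}+O(\epsilon).$$
Each term pairs two vectors restricted to sets of changed gates, so each is $O(\epsilon)$ by (7). Hence $\|(J(\theta)-J_0)J_0^\top\|\le C\epsilon$. Expanding $J(\theta)J(\theta')^\top$ around $J_0$ in both factors proves the second bound. ∎

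### C.3 Comparison of trajectories

**Lemma 3.** *There are constants $c_0,C$, independent of $Y$, with the following property. If $\theta_0$ is $\epsilon$-regular and $\|r_0\|\le c_0\epsilon\sqrt w$, then*
$$\|r_t-A^tr_0\|+\|r_t^{\rm fr}-A^tr_0\|\le C\epsilon\|r_0\|.$$
*This holds for $t\le H$ in regime (F), and for all $t$ at a stable learning rate.*

*Proof.* In regime (F), put $\mu=1+\|A\|_{\rm op}$. At a stable rate, put $\mu=(1+\|A|_{\mathcal V}\|_{\rm op})/2<1$. In both cases $\sum_t\mu^t$ and $\sup_tt\mu^{t-1}$ are bounded over the relevant times.

Suppose $\theta_s\in\mathcal T$ and $\|r_s\|\le\mu^s\|r_0\|$ for all $s\le t$. Then $\theta_{t+1}-\theta_0=J_0^\top\gamma+\Delta'$, where
$$\gamma=\frac{\alpha}{\sqrt{2w}}\sum_{s\le t}r_s,\qquad\Delta'=\frac{\alpha}{\sqrt{2w}}\sum_{s\le t}(J_s-J_0)^\top r_s.$$
Here $\|\gamma\|_1\le Cc_0\epsilon$, and $\|\Delta'\|\le Cc_0\epsilon^{3/2}$ by Lemma 2. For small $c_0$, the whole update segment therefore lies in $\mathcal T$.

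By (4), Lemma 2 and (R3), $r_{t+1}=(A+O(\epsilon))r_t$. This closes the induction when $\epsilon_0$ is small. Telescoping gives $\|r_t-A^tr_0\|\le C\epsilon t\mu^{t-1}\|r_0\|$. The same telescoping applies to $I-\alpha K_0=A+O(\epsilon)$. ∎

### C.4 Proof of Theorem 1(a)

We use the square-root coupling, as in Basteri and Trevisan (2024). Write $F_0=\Sigma_w^{1/2}Z$, with $Z$ standard normal and independent of the hidden arrays, and set $G=\Sigma^{1/2}Z$.

For $1\le x\le c_1w$, let $\epsilon=C_1\sqrt{x/w}$ and $\Omega_x=E_\epsilon\cap\{\|Z\|\le2\sqrt x\}$. Choose $C_1$ large and then $c_1$ small. Lemma 1 gives $\mathbb P(\Omega_x^c)\le Ce^{-x}$.

On $\Omega_x$ we have $\|r_0\|\le C\sqrt x\le c_0\epsilon\sqrt w$. Also $\|F_0-G\|\le C\epsilon\sqrt x$, since the matrix square root on $\mathcal V$ is Lipschitz near $\Sigma$. Lemma 3 now gives
$$\max_t\|r_t-r_t^{\rm fr}\|^2\le\frac{Cx^2}w,\qquad\max_t\big(|L_t-S_t|+|S_t-Q_t|\big)\le\frac{Cx^{3/2}}{\sqrt w}.$$
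These bounds hold for all candidates except with probability $CMe^{-x}$. Let $\Omega$ be the event that every candidate satisfies $\Omega_{c_1w}$. Integrating the tails shows that $\Omega$ contributes at most $C\ell_M^2/w$ and $C\ell_M^{3/2}/\sqrt w$ to the two expectations.

On the complement, (5), the moment bound for $N_0$ and Cauchy–Schwarz give
$$\mathbb E\big[\max(L_{t,m}+S_{t,m}+Q_{t,m});\,\Omega^c\big]\le Mw\,C^{5^H}e^{-c_1w/2}\le e^{-c_1w/4},\tag{9}$$
provided $\log M$ and $5^H$ are at most $cw$ for a small enough $c$. ∎

## D Lower bounds

The inputs are distinct from here on.

### D.1 Separating the initial output from the head

We use standard Gaussian resampling. Let $\Pi$ be the projection onto the span of $h_{21},\dots,h_{2n}$. For an independent copy $a'$ of $a$, set
$$\tilde a=(I-\Pi)a+\Pi a',\qquad\tilde\theta=(W,V,b,\tilde a).$$
Then $\tilde\theta$ has the law of $\theta_0$, and given $\tilde\theta$, the output $F_0$ is still $N(0,\Sigma_w)$.

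Let $\widetilde E_\epsilon$ be the event that $\tilde\theta$ satisfies $E_\epsilon$ and $\|\Pi\tilde a\|\le\epsilon/2$. It depends only on $\tilde\theta$, and its complement has probability at most $Ce^{-cw\epsilon^2}$. On this event $\Sigma_w\succeq\Sigma/2$. Since $a-\tilde a=\Pi a-\Pi\tilde a$ and $\|\Pi a\|^2=F_0^\top\Sigma_w^{-1}F_0/w$, there is $c_2>0$ such that
$$\widetilde E_\epsilon\ \text{ and }\ \|F_0\|\le c_2\epsilon\sqrt w\quad\Longrightarrow\quad\|a-\tilde a\|\le\epsilon\ \text{ and $\theta_0$ is $\epsilon$-regular}.\tag{10}$$

### D.2 Proof of Theorem 1(b)

Let $\mathbf e_1$ be the first coordinate vector, and fix $f\in\mathbb R^n$ with $f_1\ne0$. For $1\le R\le c\sqrt w$, put
$$\rho=\alpha R/\sqrt{2w},\qquad\epsilon=C_2R/\sqrt w.$$
We claim that if $R$ exceeds a constant $R_0$, then with probability at least $e^{-CR^2}$,
$$\widetilde E_\epsilon\text{ holds},\qquad\|r_0-R\mathbf e_1\|\le1,\qquad|f^\top(r_1-r_1^{\rm fr})|\ge cR^2/\sqrt w.\tag{11}$$

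**Step 1: the leading term.** Assume the first two conditions of (11). The first update is $\Delta=J_0^\top\gamma$, where $\gamma=\alpha r_0/\sqrt{2w}$. Choose $C_2$ so large that (10) and Lemma 3 apply and $\rho,\|\gamma\|_1\le\epsilon/2$. Note that $\|\gamma-\rho\mathbf e_1\|\le C\epsilon/R$.

We have $r_1^{\rm fr}-r_1=\sqrt{w/2}\,\mathcal E$, where $\mathcal E=g(\theta_0+\Delta)-g(\theta_0)-J_0\Delta$. In the notation of Lemma 2, equation (8) yields the exact identity
$$\mathcal E_i=\sum_{l=1}^2p_l^\top\psi(z_l,\delta_l)+a^\top\mathsf D_2\Delta_V(h_1^+-h_1)+\Delta_a^\top(h_2^+-h_2).\tag{12}$$
Let tildes denote evaluation at $\tilde\theta$, and define
$$\Xi_i=\sum_{l=1}^2\tilde p_{li}^\top\psi(z_{li},\rho\tilde q_{l,i1})+\rho^2\mathcal O_i,$$
$$\mathcal O_i=(\tilde a^\top\mathsf D_{2i}\mathsf D_{21}\tilde a)\,h_{11}^\top\mathsf D_{1i}\tilde q_{1,i1}+h_{21}^\top\mathsf D_{2i}\tilde q_{2,i1}.$$
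We show that
$$|\mathcal E_i-\Xi_i|\le C\epsilon^2(R^{-1}+\epsilon^{1/4}).\tag{13}$$

Up to errors $O(\epsilon/R+\epsilon^{3/2})$, the quantities $h_l^+-h_l$, $\Delta_V$ and $\Delta_a$ equal $\rho\mathsf D_{li}\tilde q_{l,i1}$, $\rho\mathsf D_{21}\tilde ah_{11}^\top$ and $\rho h_{21}$. Hence the last two terms of (12) equal $\rho^2\mathcal O_i$ within the allowed error.

Both $\delta_l$ and $\rho\tilde q_{l,i1}=\rho q_{l,i1}+O(\epsilon^2)$ have the form (6). Let $U_l$ be the union of their sets of changed gates, so that the first two bounds of (7) hold for $U_l$. By (8),
$$\delta_l-\rho\tilde q_{l,i1}=\sum_j(\gamma-\rho\mathbf e_1)_jq_{l,ij}+\mathbf 1\{l=2\}V\psi(z_1,\delta_1)+O(\epsilon^2).$$
By (7) and (R4), the restriction of this vector to $U_l$ has norm at most $C\epsilon^{3/2}(R^{-1}+\epsilon^{1/4})$. We pair it with $(p_l)_{U_l}$, whose norm is $O(\sqrt\epsilon)$. Finally, replacing $p_l$ by $\tilde p_l$ costs $O(\epsilon^{5/2})$. This proves (13).

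**Step 2: the conditional mean.** The vector $\Xi$ depends only on $\tilde\theta$, so we drop the tildes in this step. Condition on the hidden arrays. The term $\mathcal O_i$ is odd in $a$ and has mean zero.

Fix $l,i$ and write $p=p_{li}$ and $q=q_{l,i1}$. Set
$$\zeta_u=\sqrt w\,z_{li,u},\quad e_u=(\mathsf D_{l1})_{uu},\quad\kappa_u=w\operatorname{Cov}(p_u,q_u),\quad\varsigma_u^2=w\operatorname{Var}(q_u).$$
For $z\neq0$ we have $\psi(z,\delta)=(-\operatorname{sgn}(z)\delta-|z|)_+$. Gaussian integration by parts gives
$$\mathbb E[p^\top\psi(z_{li},\rho q)\mid W,V,b]=-\frac\rho w\sum_u\kappa_u\operatorname{sgn}(\zeta_u)\,\overline\Phi\Big(\frac{|\zeta_u|}{\rho\varsigma_u}\Big),\tag{14}$$
where $\overline\Phi$ is the standard normal tail. The coefficients are
$$l=1:\qquad\kappa_u=e_us_{i1}(V^\top\mathsf D_{2i}\mathsf D_{21}V)_{uu},\qquad\varsigma_u^2=e_us_{i1}^2(V^\top\mathsf D_{21}V)_{uu},$$
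$$l=2:\qquad\kappa_u=e_u(\Theta_{i1})_{uu},\qquad\varsigma_u^2=(\Theta_{i1}\mathsf D_{21}\Theta_{i1})_{uu}.$$
Only units with $e_u=1$ contribute. We check that, uniformly over these units, $(\kappa_u,\varsigma_u)$ converges in probability to a constant pair $(\kappa,\varsigma)$.

For $l=1$, let $\Pi_1$ project onto the span of the $h_{1j}$. The upper gates depend on $V$ only through $V\Pi_1$. Resampling this part gives a Gaussian matrix independent of the gates. Since $T_w\to T\succ0$, with probability tending to one each column changes by at most $C\max_j\|h_{1j}\|_\infty=o(1)$. Apply (T2) to each resampled column and take a union bound. This gives $\kappa=2s_{i1}D_{2,i1}$ and $\varsigma^2=s_{i1}^2$.

For $l=2$, put $\mathsf B=\mathsf D_{1i}\mathsf D_{11}$. When $e_u=1$,
$$\kappa_u=1+T_{w,i1}+s_{i1}V_u^\top\mathsf BV_u,\qquad\varsigma_u^2=\kappa_u^2+s_{i1}^2V_u^\top\mathsf B\Big(\sum_{u'\ne u}e_{u'}V_{u'}V_{u'}^\top\Big)\mathsf BV_u.$$
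The matrices in both quadratic forms are independent of $V_u$, and have bounded norm except with exponentially small probability. By (T2) and a union bound, $\kappa=1+T_{i1}+s_{i1}D_{1,i1}$ and $\varsigma^2=\kappa^2+s_{i1}^2D_{1,i1}$.

In both layers $\kappa>0$ when $i=1$, and $\kappa=0$ whenever $\varsigma=0$. Replacing $(\kappa_u,\varsigma_u)$ by its limit thus changes each summand of (14) by at most $o(1)e^{-c\zeta_u^2/\rho^2}$. Now consider
$$\frac1{w\rho}\sum_ue^{-c\zeta_u^2/\rho^2}\qquad\text{and}\qquad\frac1{w\rho}\sum_ue_u\operatorname{sgn}(\zeta_u)\,\overline\Phi\Big(\frac{|\zeta_u|}{\rho\varsigma}\Big).$$
The summands are independent, conditionally on $W$ when $l=2$. Both expressions have variance $O(1/(w\rho))=o(1)$, and the first has bounded mean.

If $i=1$, then $e_u=\mathbf 1\{\zeta_u>0\}$, so the second expression has mean at least $c$. If $i\ne1$, the preactivations on inputs $i$ and $1$ form a nondegenerate Gaussian pair. The density of $\zeta_u$ on $\{e_u=1\}$ is then Lipschitz. Since the integrand is odd, the mean is $O(\rho)$.

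For small $\rho$, we conclude that
$$|\mathbb E[f^\top\Xi\mid W,V,b]|\ge c\rho^2$$
with probability tending to one, uniformly in $R$.

**Step 3: positive probability.** By Hölder's inequality, the conditional $L^2$ norm of $p_u\psi(z_{li,u},\rho q_u)$ is at most $C(\rho/w)e^{-c\zeta_u^2/\rho^2}$. Summing over $u$ gives $\mathbb E[\|\Xi\|^2\mid W,V,b]\le C\rho^4$ with probability tending to one. The Paley–Zygmund inequality yields
$$\mathbb P(|f^\top\Xi|\ge c\rho^2)\ge c_3>0,$$
with constants independent of $R$.

Take $R_0$ large and $R/\sqrt w$ small. Then $\mathbb P(\widetilde E_\epsilon^c)\le c_3/2$, and the error (13) is negligible compared with $c\rho^2$. Given any $\tilde\theta\in\widetilde E_\epsilon$, the Gaussian vector $r_0$ falls within distance one of $R\mathbf e_1$ with probability at least $e^{-CR^2}$. This proves (11).

**Step 4: the maximum.** Choose $R^2=R_0^2+(\log M)/C$. Each candidate then satisfies (11) with probability at least $c/M$, so some candidate does with probability bounded below. Taking $f=\mathbf e_1$ proves the output bound.

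For the loss, relabel the inputs so that $A_{11}\ne0$, and take $f=A\mathbf e_1$. On (11), Lemma 3 gives
$$r_1+r_1^{\rm fr}=2Rf+O(1+\epsilon R),\qquad\|r_1-r_1^{\rm fr}\|\le CR^2/\sqrt w.$$
For large $R_0$ and small $\epsilon$, it follows that
$$2n|L_1-S_1|=|(r_1+r_1^{\rm fr})^\top(r_1-r_1^{\rm fr})|\ge cR^3/\sqrt w.\qquad∎$$

### D.3 Proof of Theorem 1(c)

**A finite subnetwork.** Reserve four units in each hidden layer. Require every other lower unit to have negative preactivation on all eight inputs. Require every other upper unit to have negative bias and negative weights from the four reserved lower units.

This event has probability at least $e^{-Cw}$ and is independent of the 36 parameters of the reserved subnetwork. On it, the other units receive no gradient and stay inactive forever. Since $Y=0$, the reserved parameters follow the map $\theta\mapsto\theta-\frac\alpha4\nabla\|g\|^2$, which does not involve $w$.

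**An invariant family.** Index the reserved lower units by $j\in\{\pm1\}^2$ and the upper units by $u\in\{(\pm1,0),(0,\pm1)\}$. For a point $x=(x^{(1)},x^{(2)})$, let $\chi(x)=\operatorname{sgn}(|x^{(1)}|-|x^{(2)}|)$. Consider
$$W_j=(\omega j,\mu),\qquad V_{uj}=\nu\,u^\top j,\qquad b_u=0,\qquad a_u=\lambda\chi(u),$$
where $\omega\nu\lambda\ne0$ and $|\mu|\le\frac32|\omega|$.

Since $j^\top x\in\{\pm2,\pm4\}$, all lower preactivations have modulus at least $|\omega|/2$. At $x=(3,1)$ the upper preactivations are
$$\operatorname{sgn}(\omega)\,\nu\,u^\top(6|\omega|+2\mu,\ 2|\omega|),$$
which have modulus at least $2|\omega\nu|$. The other inputs follow by symmetry. Thus
$$g(x)=\chi(x)\,\mathsf g,\qquad\mathsf g=2\lambda|\nu|\beta,\qquad\beta=2|\omega|+\mu.$$

A symmetry of the square acts on the parameters by transforming the input weights, permuting the units, and negating $a$ if it reverses $\chi$. This action is orthogonal and preserves $\|g\|^2$. Its fixed space is spanned by our four parameters and two further directions: adding a constant to all entries of $V$, or to all entries of $b$.

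Either extra direction shifts the four upper preactivations equally. On each input, exactly one upper unit from each opposite pair is active, so the active $a_u$ sum to zero. The derivative of $g$ in both directions therefore vanishes, and the gradient is tangent to the family.

On the family, $\|\theta\|^2=8\omega^2+4\mu^2+16\nu^2+4\lambda^2$ and $\|g\|^2=8\mathsf g^2$. The update is consequently
$$\omega'=\omega-\operatorname{sgn}(\omega)\frac{\alpha\mathsf g^2}\beta,\quad\mu'=\mu-\frac{\alpha\mathsf g^2}\beta,\quad\nu'=\nu-\frac{\alpha\mathsf g^2}{4\nu},\quad\lambda'=\lambda-\frac{\alpha\mathsf g^2}\lambda.$$

Put $P=|\omega\nu\lambda|$, so that $P\le|\mathsf g|\le7P$. Suppose $|\omega|,|\nu|,|\lambda|\ge\Lambda$ for a large constant $\Lambda$. Each increment then exceeds the old value by a factor of at least $c\Lambda^4$. Hence the three moduli increase, $|\mu'|\le\frac32|\omega'|$, and
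$$|\omega'|\asymp P^2/|\omega|,\qquad|\nu'|\asymp P^2/|\nu|,\qquad|\lambda'|\asymp P^2/|\lambda|.\tag{15}$$
In particular $P'\ge cP^5$. Starting from $\omega=\nu=\lambda=\Lambda$ and $\mu=0$, with $\Lambda$ large, we get $P_t\ge e^{5^t}$.

**Nearby orbits.** At any point of this orbit, perturb $W,V,b,a$ by at most $\delta$ times the respective scales $|\omega|,|\nu|,|\omega\nu|,|\lambda|$. For $\delta$ below a fixed constant, no gate changes. Every monomial of $g$ has scale $P$. So $g$ changes by at most $C\delta P$, and each block of $\nabla\|g\|^2$ changes by at most $C\delta P^2$ divided by that block's scale. By (15), the relative perturbation after one update is at most $C\delta$.

Every starting point within distance $C^{-t-1}$ of ours therefore satisfies $\|r_t\|\ge c\sqrt w\,e^{5^t}$. Its initial kernel is bounded, so $\|r_t^{\rm fr}\|\le C^{t+1}\sqrt w$. The whole event has probability at least $e^{-C'(w+t)}$. When $5^t\ge Cw$, both expectations in (c) are at least
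$$\exp\big(2\cdot5^t-C'(w+t)\big)\ge e^{5^t}.\qquad∎$$

## E Loss after selection

### E.1 The infinite-width loss

Write $[t]=\min(t,1)^n$, and put
$$\Psi_\infty(t)=\mathbb P(\|A^j(Y-G)\|\le t),\qquad\pi(t)=(1-\Psi_\infty(t))^{M-1}.$$
The vector $A^j(Y-G)$ is a nondegenerate Gaussian. Polar coordinates give the first two of the following bounds, and the third follows from them:
$$\Psi_\infty(t)\asymp[t],\qquad t\Psi_\infty'(t)\le C[t],\qquad\pi(t)+t|\pi'(t)|\le Ce^{-cM[t]}.\tag{16}$$
Conditioning on the winner,
$$\mathcal L_{j,k}(M)=\frac M{2n}\,\mathbb E\big[\|A^k(Y-G)\|^2\,\pi(\|A^j(Y-G)\|)\big].\tag{17}$$

Let $\lambda=\varphi_\Sigma(Y)|\det A|^{-j}$, so that $\Psi_\infty(t)\sim\lambda\omega_nt^n$ as $t\to0$. Substitute $A^j(Y-G)=M^{-1/n}x$ in (17). By (16), the region $\|x\|>M^{1/n}$ is exponentially negligible, and dominated convergence applies on the rest. Thus
$$M^{2/n}\mathcal L_{j,k}(M)\longrightarrow\frac\lambda{2n}\int\|A^{k-j}x\|^2e^{-\lambda\omega_n\|x\|^n}\,dx.$$
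Evaluating this integral in polar coordinates proves (2). Since every term of the sequence is positive, $\mathcal L_{j,k}(M)\asymp M^{-2/n}$ for all $M\ge1$.

### E.2 A local comparison for one candidate

Let $\mathcal D$ be the set of numbers $2^{-i}\epsilon_0$, $i\ge0$, that are at least $w^{-1/2}$. Let $\epsilon_*$ be the least element of $\mathcal D$ such that $\widetilde E_\epsilon$ holds for all $\epsilon\in\mathcal D$ with $\epsilon\ge\epsilon_*$. Set $\epsilon_*=1$ if $\widetilde E_{\epsilon_0}$ fails. This variable depends only on $\tilde\theta$. Summing the failure probabilities gives $\mathbb E\epsilon_*\le C/\sqrt w$.

With $c_4=\epsilon_0\min(c_2,c_0/2)$, define
$$\mathcal G=\widetilde E_{\epsilon_0}\cap\{\|F_0\|\le c_4\sqrt w\}.$$
This event **does not depend on $Y$**, and $\mathbb P(\mathcal G^c)\le Ce^{-c_5w}$ for some $c_5>0$.

On $\mathcal G$, take the least $\epsilon\in\mathcal D$ that satisfies $\epsilon\ge\epsilon_*$, $\|F_0\|\le c_2\epsilon\sqrt w$ and $\|r_0\|\le c_0\epsilon\sqrt w$. For large $w$ it exists, because $\epsilon_0$ qualifies. Apply (10), Lemma 3 and the invertibility of $A$. For small $\epsilon_0$ and all $t\le k$, we obtain
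$$\|r_t-A^tr_0\|+\|r_t^{\rm fr}-A^tr_0\|\le\xi\|A^tr_0\|,\qquad\xi\le\min\Big\{\frac12,\ C\epsilon_*+C\frac{1+\|r_0\|}{\sqrt w}\Big\}.\tag{18}$$

Given $\tilde\theta$, the density of $F_0$ restricted to $\mathcal G$ is $\varphi_{\Sigma_w}(y)\mathbf 1\{\epsilon_*\le\epsilon_0,\ \|y\|\le c_4\sqrt w\}$. By (R3), it differs from $\varphi_\Sigma(y)$ by at most $C(\epsilon_*+\|y\|/\sqrt w)e^{-c\|y\|^2}$. Averaging over $\tilde\theta$, we get for every measurable $\phi\ge0$ of polynomial growth,
$$\big|\mathbb E[\phi(r_0);\mathcal G]-\mathbb E\phi(Y-G)\big|+\mathbb E[(\xi+w^{-1/2})\phi(r_0);\mathcal G]\le\frac C{\sqrt w}\int\phi(r)e^{-c\|r\|^2}dr.\tag{19}$$

Let $\mathsf s_0=\|A^jr_0\|$. Let $\mathsf s$ be the quantity used for ranking, either $\|r_j^{\rm fr}\|$ or $\mathsf s_0$. On $\mathcal G$ we have $|\mathsf s-\mathsf s_0|\le\xi\mathsf s_0$.

Suppose $t>0$ lies between $\mathsf s$ and $\mathsf s_0$. Then $\|r_0\|\asymp t$. Given $\tilde\theta$, the residual $r_0$ is confined to a shell of volume at most $Ct^n(\epsilon_*+(1+t)/\sqrt w)$, on which its density is at most $Ce^{-ct^2}$. Within $\mathcal G$, this event therefore has probability at most $C[t]/\sqrt w$.

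Let $\Psi(t)$ denote either $\mathbb P(\mathsf s\le t)$ or $\mathbb P(\mathsf s<t)$. Together with (19), the shell bound gives
$$|\Psi(t)-\Psi_\infty(t)|\le C[t]/\sqrt w+\mathbb P(\mathsf s\le t,\ \mathcal G^c).\tag{20}$$

### E.3 Proof of Theorem 2(a) and (b)

A candidate with score $\mathsf s$ wins with probability between the two versions of $(1-\Psi(\mathsf s))^{M-1}$. The expected selected loss thus lies between the two versions of
$$\frac M{2n}\,\mathbb E\big[\|r_k\|^2(1-\Psi(\mathsf s))^{M-1}\big].\tag{21}$$
It suffices to show that each differs from (17) by $O(w^{-1/2}M^{-2/n})$.

**The contribution of $\mathcal G$.** Assume for now that
$$\mathbb P(\mathsf s\le t,\ \mathcal G^c)\le Cw^{-1/2}([t]+1/M)\qquad\text{for all }t\ge0.\tag{22}$$
By (20), $\min(\Psi,\Psi_\infty)\ge c[t]-1/M$ for large $w$. The mean value theorem gives
$$|(1-\Psi(t))^{M-1}-\pi(t)|\le Cw^{-1/2}e^{-cM[t]}.\tag{23}$$

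Put $\phi(r)=\|r\|^2e^{-cM[\|r\|]}$. By (16), (18) and (23), on $\mathcal G$,
$$\big|\|r_k\|^2(1-\Psi(\mathsf s))^{M-1}-\|A^kr_0\|^2\pi(\mathsf s_0)\big|\le C(\xi+w^{-1/2})\phi(r_0).$$
Also $\|A^kr_0\|^2\pi(\mathsf s_0)\le C\phi(r_0)$, and
$$M\int\phi(r)e^{-c\|r\|^2}dr\le CM^{-2/n}.$$
By (19), the contribution of $\mathcal G$ to (21) equals $\mathcal L_{j,k}(M)+O(w^{-1/2}M^{-2/n})$. It remains to verify (22) and to bound the contribution of $\mathcal G^c$.

**Part (a).** Let $M\le e^{cw}$ with $c$ small. Then (22) follows from $\mathbb P(\mathcal G^c)\le Ce^{-c_5w}$. By (5) and Cauchy–Schwarz,
$$M\,\mathbb E[\|r_k\|^2;\mathcal G^c]\le CMw\,e^{-c_5w/2}\le w^{-1/2}M^{-2/n}.$$

**Part (b).** With the constant of (5), define a measure on $\mathbb R^n$ by
$$\nu_w(B)=\mathbb E\big[(CN_0)^{2\cdot5^{k+1}};\ F_0\in B,\ \mathcal G^c\big].$$
It does not depend on $Y$, and its total mass is at most $Ce^{-c_5w/2}$. By (T3), the set of $Y$ with $\sup_tt^{-n}\nu_w(B(Y,t))>w^{-1/2}$ has Lebesgue measure at most $C\sqrt w\,e^{-c_5w/2}$. These measures are summable in $w$. By the Borel–Cantelli lemma, almost every $Y$ satisfies, for all large $w$,
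$$\nu_w(B(Y,t))\le w^{-1/2}[t]\qquad\text{for every }t>0.\tag{24}$$

For the limiting score, $\mathsf s=\mathsf s_0\asymp\|Y-F_0\|$ on the whole probability space. So (24) implies (22) for every $M$. By (5), (16) and (23), the contribution of $\mathcal G^c$ to (21) is at most $CM\int\phi(Y-y)\,\nu_w(dy)$. Splitting into dyadic shells and using (24) bounds this by
$$\frac{CM}{\sqrt w}\Big(e^{-cM}+\sum_{i\ge0}2^{-i(n+2)}e^{-cM2^{-in}}\Big)\le\frac{CM^{-2/n}}{\sqrt w}.$$
The first term covers $\|Y-y\|\ge1$. There we used $\int\|Y-y\|^2\nu_w(dy)\le Cwe^{-c_5w/2}$, which follows from (5). ∎

### E.4 Proof of Theorem 2(c)

Here $|r_k^{\rm fr}|=|1-\alpha K_0|^k|r_0|$.

**Small scores are rare.** A centered normal density at $y\ne0$ is at most $1/|y|$, whatever its variance. Since $Y\ne0$, conditioning on the hidden arrays gives $\mathbb P(|r_0|\le x)\le Cx$.

Next write $(V,b,a)$ as $\lambda$ times an independent direction, where $\lambda$ is the norm of the underlying standard Gaussian vector. That vector has dimension $2w^2+4w$, so the density of $\log\lambda$ is at most $Cw$. Given $W$ and the direction, $K_0=k_2\lambda^2+k_4\lambda^4$ with $k_2,k_4\ge0$. For $x\le1/2$, the condition $|1-\alpha K_0|\le x$ confines $\log\lambda$ to an interval of length at most $Cx$.

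It follows that $\mathbb P(|r_k^{\rm fr}|\le x^{k+1})\le Cwx$. Choose $x_0=c/(wM)$ so that this probability is at most $1/(2M)$.

**Misleading candidates.** For $0<x\le1$ and a small constant $\delta$, let $\mathcal B_x$ be the event that:

- every lower preactivation is negative, and $b_u<0$ for all $u\ge2$;
- $(a_1,b_1)$ lies within distance $\delta$ of $(\alpha^{-1/2},\alpha^{-1/2})$;
- $|1-\frac\alpha2(a_1^2+b_1^2)|\le x$.

The last two conditions describe a bounded region of area at least $cx$. Hence $\mathbb P(\mathcal B_x)\ge e^{-Cw}x$.

On $\mathcal B_x$ we have $K_0=\frac12(a_1^2+b_1^2)$, so $|r_k^{\rm fr}|\le C\sqrt w\,x^k$. Only $a_1$ and $b_1$ move. While $b_1>0$, they follow
$$(a_1,b_1)\mapsto(a_1,b_1)-\tfrac\alpha2\big(a_1b_1-\sqrt{2/w}\,Y\big)(b_1,a_1).$$
Without the label term, the orbit of the center has equal coordinates that obey $y\mapsto y(1-\alpha y^2/2)$, and these stay positive. By continuity over $k$ steps, for small $\delta$ and large $w$, the unit stays active and $a_1b_1\ge c$ at step $k$. So $L_k\ge1$ on $\mathcal B_x$.

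**Conclusion.** Choose $x$ with $C\sqrt w\,x^k=x_0^{k+1}$. Then $\mathbb P(\mathcal B_x)\ge e^{-Cw}M^{-1-1/k}$. For each $m$, consider the event that candidate $m$ lies in $\mathcal B_x$ and every other candidate has $|r_k^{\rm fr}|>x_0^{k+1}$. These $M$ events are disjoint, and each has probability at least $\mathbb P(\mathcal B_x)/2$. On each, the winner has loss at least one. Therefore
$$\mathbb EL_{k,\widehat m_k}\ge e^{-Cw}M^{-1/k}.$$
Dividing by $\mathcal L_{k,k}(M)\asymp M^{-2}$ proves the claim. ∎

### E.5 Proofs of Corollary 1 and Proposition 1

Let $C_3$ be a large constant. For $M\le w^{C_3}$, Corollary 1 follows from Theorem 1(a), because
$$|L_{k,\widehat m_k}-\min_mQ_{k,m}|\le\max_m|L_{k,m}-S_{k,m}|+\max_m|S_{k,m}-Q_{k,m}|.$$

For $M>w^{C_3}$, use the event $\Omega$ of Section C.4. Take $c_1$ small enough that $\|(I-\alpha K_{0,m})^{-1}\|_{\rm op}\le C$ on $\Omega$. There, Lemma 3 and the definition of the winner give
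$$\|r_{k,\widehat m_k}\|\le C\|r_{0,\widehat m_k}\|\le C^{k+1}\|r^{\rm fr}_{k,\widehat m_k}\|\le C^{k+2}\min_m\|r_{0,m}\|.$$
Theorem 2(a) at horizon zero gives $\mathbb E\min_m\|r_{0,m}\|^2\le CM^{-2/n}$. Since $k\le\log_5w$, the factor $C^k$ is at most a fixed power of $w$. For large $C_3$, these bounds and (9) give $\mathbb EL_{k,\widehat m_k}\le C/\sqrt w$. Also
$$\mathbb E\min_mQ_{k,m}\le\mathcal L_{0,0}(M)\le C/\sqrt w.$$
This proves Corollary 1.

Formula (2) was proved in Section E.1. For (3), apply Theorem 2(a) and (2) to the pair of horizons $(0,k_0)$ with $M_0$ candidates and to the pair $(k,k)$ with $M_1$ candidates, and divide. ∎
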